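# The Worst-Case Price of Discarding Singular Values in Dimension Reduction for Matrix-valued Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A group of $m\times n$ matrices, $m\ge n$, is often compressed by decomposing each matrix and merging the results into common left and right bases. The population value decomposition (PVD) merges singular vectors only. Its adjusted version (APVD) also uses the singular values and has dimension-free error bounds. We ask whether a better merging step could do without the singular values. An estimator is given all singular vectors, correctly ordered, and the norm of each matrix. It is judged by the worst-case ratio of the optimal explained variance to its own. For fixed target ranks and large $n$, the best deterministic ratio is $mn^{3/2}$ up to powers of $\log n$. This is worse than the ratio of a random guess that ignores the data. The best randomized ratio has the exact order $\sqrt{mn\log n}$. For one-sided approximation with one left component, the best deterministic ratio has the exact order $m^{2/3}$. When the ranks may grow, we construct data on which the normalized error of APVD is arbitrarily close to zero and that of any given estimator of this kind is arbitrarily close to one.

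*Keywords:* Dimension reduction, Matrix-valued data, Population value decomposition, Minimax lower bound

## 1. Introduction

Imaging studies often produce one large matrix per subject, and the whole collection may not fit in memory. A common remedy is to compute a *singular value decomposition* (SVD) for each subject and to build a group-level representation from the pieces. It is then important to know which pieces are needed.

The benchmark for this task is the *generalized low rank approximation of matrices* (GLRAM) of Ye [1], which fits common left and right bases by least squares. The 2DSVD of Ding and Ye [2] is a non-iterative substitute. Both use the full data. The *population value decomposition* (PVD) of Crainiceanu et al. [3] keeps only the leading singular vectors of each matrix. Wang, Shen and Truong [4] proposed the *adjusted PVD* (APVD), which scales each vector by its singular value. They proved error bounds that do not involve the dimensions, and they found APVD more accurate than PVD in experiments.

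That comparison does not show that the singular values are necessary. PVD also ignores the order of the singular vectors and the size of each matrix, and it merges the vectors in one particular way. The guarantees of APVD might therefore be attainable from less information.

In this article we show that they are not, and we determine how much is lost. Call an estimator *vector-based* if it sees only the Frobenius norm and the ordered singular vectors of each matrix. Table 1 gives the smallest worst-case factor by which such an estimator falls short of the optimal explained variance.

| Approximation | Deterministic | Randomized |
|---|---|---|
| Two-sided | $mn^{3/2}$, up to powers of $\log n$ | $\Theta(\sqrt{mn\log n})$ |
| One-sided, rank one | $\Theta(m^{2/3})$ | $\Theta(\sqrt m)$ |
| One-sided, rank at least two | $\sqrt m$, up to a factor $O(\log n)$ | $\Theta(\sqrt m)$ |

*Table 1: Optimal worst-case ratios for fixed target ranks and sufficiently large $m\ge n$. The number of matrices is unrestricted.*

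Uniformly random bases have ratio at most $mn$. In the two-sided problem, every deterministic vector-based estimator therefore has a worse guarantee than guessing once $n$ is large.

The key observation is that singular components can cancel after a two-sided projection. If the convex hull of the partial sums of the projected components contains the origin, then some non-increasing sequence of singular values makes the projected matrix exactly zero. We construct singular vectors for which this happens to all but roughly a fraction $n^{-1/2}$ of the subjects, whatever bases are chosen, while other bases still explain a polylogarithmic fraction of the variance.

Section 2 states the model and reviews earlier work. Section 3 describes the main estimators behind Table 1 and relates them to other problems. Section 4 states the theorems, and Section 5 gives two explicit examples. Section 6 concludes. The remaining proofs are in Appendix A.

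## 2. Preliminaries

### 2.1. The model

Let $X_1,\dots,X_I$ be nonzero real $m\times n$ matrices with $m\ge n\ge2$. The two-sided model is
$$X_i=LW_iR^T+E_i, \tag{1}$$
where $L\in\mathbb R^{m\times r_L}$ and $R\in\mathbb R^{n\times r_R}$ have orthonormal columns. Write the SVDs as
$$X_i=\|X_i\|_F\sum_{j=1}^n d_{ij}u_{ij}v_{ij}^T,\qquad d_i\in\mathcal D=\{d:\ d_1\ge\dots\ge d_n\ge0,\ \|d\|=1\}.$$
Let $U_i$ and $V_i$ have columns $u_{ij}$ and $v_{ij}$, and let $w_i=\|X_i\|_F^2/\sum_k\|X_k\|_F^2$. With the least squares choice $W_i=L^TX_iR$, the explained fraction of variance is
$$f(L,R)=\sum_i w_i\Big\|\sum_j d_{ij}L^Tu_{ij}v_{ij}^TR\Big\|_F^2. \tag{2}$$
The normalized reconstruction error of [4] equals $1-f$. In the one-sided model $X_i=LW_i+E_i$, the explained fraction is
$$f(L)=\sum_{i,j}w_id_{ij}^2\|L^Tu_{ij}\|^2. \tag{3}$$

In either model, $\mu$ denotes the maximum of $f$, and $\mu_1$ denotes the maximum when the target ranks equal one. Expanding the norms gives $\mu\le r_Lr_R\mu_1$ in (2) and $\mu\le r_L\mu_1$ in (3).

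The *profile* of the data is the list $(\|X_i\|_F,U_i,V_i)_{i\le I}$. A *vector-based estimator* maps each profile to bases, or to a probability distribution over bases if it is randomized. Its *ratio* is the supremum of $\mu/\mathbb E f$ over all $I$ and all data. The expectation refers only to the estimator's own randomness. We write $\Delta_2^{\rm det}$ and $\Delta_2^{\rm rand}$ for the infimum of the ratio over deterministic and randomized estimators in the two-sided model. The one-sided versions are $\Delta_1^{\rm det}$ and $\Delta_1^{\rm rand}$.

Our lower bounds use matrices of unit norm, often with tied or zero singular values. Since $f$ and $\mu$ are continuous in the $d_i$, the singular values can be made distinct and positive at an arbitrarily small cost. The products $u_{ij}v_{ij}^T$ are then determined by the data. The centering condition $\sum_iX_i=0$ of [4] can be met by appending the matrices $-X_i$, which leaves $f$ unchanged.

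Throughout, $c$ and $C$ denote positive constants that depend only on the target ranks. The vector $\mathbf 1_t\in\mathbb R^n$ consists of $t$ ones followed by zeros, $\circ$ is the entrywise product, and $\Pi_{it}$ is the projector onto the span of $u_{i1},\dots,u_{it}$. Every $d\in\mathcal D$ satisfies $d_j^2\le1/j$.

### 2.2. Review of existing methods

GLRAM aims to maximize (2). The 2DSVD estimates $L$ by the leading eigenvectors of $\sum_{i,j}w_id_{ij}^2u_{ij}u_{ij}^T$, and treats $R$ symmetrically. APVD restricts this sum to $j\le k_i$. PVD also replaces each coefficient $w_id_{ij}^2$ by one. With prescribed truncation levels $k_i$, PVD is a deterministic vector-based estimator. So is any variant that weights the vectors by their positions and by the matrix norms.

For APVD, Wang, Shen and Truong [4] prove that $f\ge\theta^u\theta^P+\theta^v\theta^Q-1$. Here $\theta^u,\theta^v$ are the smallest fractions of variance retained from an individual matrix, and $\theta^P,\theta^Q$ are the fractions retained in the merging step. Their one-sided bound, written for the left side, is $f\ge\theta^u\theta^P$.

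The same two designs occur in distributed principal component analysis. Balcan et al. [5] prove worst-case guarantees for merging scaled singular vectors. Fan et al. [6] analyze the merging of unscaled vectors under a sampling model. Baharav et al. [7] compare stacking the data with stacking the singular vectors, including optimal weights, in a spiked random matrix model. These works analyze particular one-sided procedures. Our lower bounds concern all vector-based estimators and include the two-sided model.

## 3. Estimation from singular vectors

### 3.1. The algorithms

The first two algorithms produce unit vectors $x$ and $y$, which are then extended arbitrarily to bases of the required ranks. For $z\in\mathbb R^n$, define
$$\phi(z)=\min_{t\le n}\big(t^{-1/2}\langle z,\mathbf 1_t\rangle\big)_+ .$$

**Algorithm 1** (two-sided, deterministic). Return unit vectors $x,y$ that maximize $\sum_iw_i\,\phi(U_i^Tx\circ V_i^Ty)^2$.

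**Algorithm 2** (two-sided, randomized). Draw $(x,y)$ from a distribution that maximizes the minimum of $\mathbb Ef(x,y)/\mu_1$ over $(d_1,\dots,d_I)\in\mathcal D^I$.

**Algorithm 3** (one-sided, deterministic, $r_L=1$).

1. For $g\in\mathbb R^m$, let $x(g)$ be the longest of the vectors $g+\sum_{i,j}\pm\, w_iu_{ij}/j$. Ties are broken by a fixed ordering of the sign patterns.
2. Call subject $i$ *covered* if $\|\Pi_{it}x(g)\|^2\ge t/(100em)$ for all $t\le n$.
3. Choose $g$ with $\|g\|\le2$ for which the covered subjects have total weight at least $1/2$. Return $x(g)/\|x(g)\|$.

The appendix shows that such a $g$ exists. These algorithms show what the profile makes possible. We make no claim that they are computationally efficient.

### 3.2. Connections with APVD

A few singular values are enough for a dimension-free guarantee. Let $f_k$ be (2) with the inner sum restricted to $j\le k$, which is the part retained by the first step of APVD. The discarded part of each normalized matrix has spectral norm at most $(k+1)^{-1/2}$. Hence, for all $L$ and $R$,
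$$\big|\sqrt{f}-\sqrt{f_k}\big|\le\sqrt{\min(r_L,r_R)/(k+1)}. \tag{4}$$
A maximizer of $f_k$ therefore has $f\ge\mu/4$ as soon as $k\ge16\min(r_L,r_R)/\mu$.

### 3.3. Connections with voting

Suppose that all matrices are square and diagonal. A profile then gives each subject's ranking of the coordinates, and the $d_{ij}^2$ act as hidden utilities that sum to one. For $r_L=1$, a unit vector in (3) acts as a lottery over the coordinates, and our ratio becomes the *distortion* of Procaccia and Rosenschein [8].

For $m$ alternatives, the optimal distortion of a lottery is $\Theta(\sqrt m)$. The lower bound is due to Boutilier et al. [9] and the upper bound to Ebadian et al. [10]. The one-sided randomized entries of Table 1 extend this result to arbitrary singular vectors and are included for completeness. The orders $mn^{3/2}$, $\sqrt{mn\log n}$ and $m^{2/3}$ come from cancellation between signed terms, which does not occur with nonnegative utilities.

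## 4. Theoretical properties

### 4.1. Bounds for the two-sided type approximation

**Theorem 1.** *Fix $r_L,r_R\ge1$. There are constants $C$ and $n_0$ such that, for $m\ge n\ge n_0$,*
$$\frac{mn^{3/2}}{(\log n)^{2C}}\le\Delta_2^{\rm det}\le C\,mn^{3/2}(\log n)^3 .$$
*Algorithm 1 attains the upper bound. For the lower bound, there is a single profile such that every pair $(L,R)$ admits singular values with*
$$\mu\ge(\log n)^{-C}\qquad\text{and}\qquad f(L,R)\le\frac{(\log n)^C}{mn^{3/2}}. \tag{5}$$

By (4), a polylogarithmic number of leading singular triplets per subject suffices to explain $\mu/4$ on the data in (5). All $n$ pairs of singular vectors without their singular values leave a gap of nearly $mn^{3/2}$. Letting $m$ grow with $n$ fixed also shows that no deterministic vector-based estimator satisfies a dimension-free bound $f\ge h(\mu)$ with $h$ positive and increasing on $(0,1]$.

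Randomization removes much of the gap, and the remaining order can be found exactly.

**Theorem 2.** *Fix $r_L,r_R\ge1$. There are constants $c$, $C$ and $n_0$ such that, for $m\ge n\ge n_0$,*
$$c\sqrt{mn\log n}\le\Delta_2^{\rm rand}\le C\sqrt{mn\log n}.$$
*Algorithm 2 attains the upper bound.*

Regarding the $mn$ entries as alternatives in an election would suggest the order $\sqrt{mn}$. The extra factor arises because a common entry can be created by one singular component and removed by the next, at any position in the list.

### 4.2. Bounds for the one-sided type approximation

**Theorem 3.** *Fix $r_L\ge1$. There are constants $c$, $C$ and $m_0$ such that the following hold for $m\ge n\ge2$ and $m\ge m_0$.*

*(i) If $r_L=1$, then $cm^{2/3}\le\Delta_1^{\rm det}\le Cm^{2/3}$. Algorithm 3 satisfies $f\ge c\max(\mu^3,1/m)$.*

*(ii) If $r_L\ge2$, then $c\sqrt m\le\Delta_1^{\rm det}\le C\sqrt m\log n$.*

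*(iii) In both cases, $c\sqrt m\le\Delta_1^{\rm rand}\le C\sqrt m$.*

A dimension-free guarantee thus survives in the one-sided model. For deterministic estimators of rank one it is cubic in $\mu$, and Section 5.1 shows that the exponent cannot be lowered.

## 5. Examples

### 5.1. Matrices of rank two

This example proves all the lower bounds in Theorem 3. Let $y_1,\dots,y_G$ be unit vectors supported on the first $\lfloor m/2\rfloor$ coordinates. Take one subject for each pair $(u_1,u_2)$ in which $u_1$ is one of the last $\lceil m/2\rceil$ coordinate vectors and $u_2$ is one of the $y_k$. Complete the singular vectors arbitrarily.

In scenario $k$, the subjects with $u_2=y_k$ have $d=\mathbf 1_2/\sqrt2$, and all others have $d=\mathbf 1_1$. The scenarios share one profile, and in scenario $k$,
$$\mu\ge\frac1{2G},\qquad f(L)\le\frac{2r_L}m+\frac{\|L^Ty_k\|^2}{2G}.$$
Every matrix has rank at most two, so one-sided APVD with $k_i=2$ is exactly optimal.

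First let $r_L=1$ and $y_k=(\cos(\pi k/G),\sin(\pi k/G),0,\dots,0)^T$. For every unit vector $L$, some $k$ has $|L^Ty_k|\le\pi/(2G)$. In that scenario,
$$f\le\frac2m+\frac{\pi^2}{8G^3}\le\frac2m+\pi^2\mu^3 .$$
Taking $G=\lceil m^{1/3}\rceil$ gives $f\le4/m$ and $\mu\ge m^{-1/3}/4$. Hence $\Delta_1^{\rm det}\ge m^{2/3}/16$, and the cubic dependence on $\mu$ is optimal.

Next let $r_L$ be arbitrary, $G=\lceil\sqrt m\rceil$, and the $y_k$ orthonormal. For every $L$, the average of $f(L)$ over the scenarios is at most $3r_L/m$. Any randomized estimator therefore has $\mathbb Ef\le3r_L/m$ in some scenario. This gives $\Delta_1^{\rm det}\ge\Delta_1^{\rm rand}\ge c\sqrt m$.

### 5.2. Data that fit the model closely

When the ranks may grow, the loss persists even if the model is nearly exact.

**Proposition 1.** *For each $\varepsilon\in(0,1)$ there are dimensions $m=n$, ranks $r_L=r_R=k$ and a profile with the following property, in either model. For every randomized vector-based estimator, some singular values make its expected normalized error at least $1-\varepsilon$, while APVD with $k_i=k$ has normalized error at most $\varepsilon$.*

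The matrices in the proof have rank at most $k$. The first step of APVD, tuned as recommended in [4], therefore discards nothing.

## 6. Conclusions

For fixed ranks, we have determined the worst-case cost of merging singular vectors without their singular values, up to constants or powers of $\log n$. The cost is polynomial in the dimensions in every case. No change to the merging step of PVD can therefore replace the adjustment made by APVD.

Our examples are adversarial and may involve many subjects. They do not conflict with the good behavior of vector-based methods under sampling models. The exact logarithmic factors in Theorem 1 and Theorem 3(ii), and the dependence on growing ranks, remain open.

## Appendix A. Proofs

Write $\ell=\log n$. We use three classical facts.

- **(F1)** A polynomial $\xi$ of degree at most two in jointly Gaussian variables satisfies $\|\xi\|_k\le Ck\|\xi\|_2$ for $k\ge2$. Hence $\mathbb P(|\xi|>s\|\xi\|_2)\le Ce^{-cs}$ [11].
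- **(F2)** Two bounded, coordinatewise non-decreasing functions of independent real random variables have nonnegative covariance (Harris's inequality [12]).
- **(F3)** The first $k$ partial sums of i.i.d. symmetric continuous variables are all positive with probability $\binom{2k}k4^{-k}\ge ck^{-1/2}$ (Sparre Andersen's theorem [13, Chapter XII]).

We also need a comparison between random frames and Gaussian vectors, of the kind used by Diaconis, Eaton and Lauritzen [14].

**Lemma 1.** *Let $x_1,\dots,x_k$ be a uniformly random orthonormal frame in $\mathbb R^s$, where $k\le s/2$ and $s\ge s_0(r)$. Let $g_1,\dots,g_k$ be independent $N(0,I_s/s)$ vectors. For every $r\times s$ matrix $A$ and every measurable $F\ge0$,*
$$\mathbb EF(Ax_1,\dots,Ax_k)\le C_r\,\mathbb EF(Ag_1,\dots,Ag_k).$$

*Proof.* Absorbing a factor into $F$, we may assume that $A$ has orthonormal rows. Let $G$ be an $r\times s$ standard Gaussian matrix, and let $G_1$ consist of its first $k$ columns. The matrix $\sqrt s\,A[x_1,\dots,x_k]$ has the law of $G_1$ given $GG^T=sI_r$. Its density relative to the law of $G_1$ is
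$$\omega_{s-k}(sI_r-G_1G_1^T)/\omega_s(sI_r),$$
where $\omega_\nu$ is the standard Wishart density with $\nu$ degrees of freedom. This density $\omega_\nu$ is largest at $(\nu-r-1)I_r$. By Stirling's formula, both its maximum and $\omega_\nu(\nu I_r)$ have order $\nu^{-r(r+1)/4}$. The ratio is therefore bounded. ∎

### Proof of Theorem 1: lower bound

The relation between cones of monotone sequences and convex hulls of random walks was used by Kabluchko, Vysotsky and Zaporozhets [15] for symmetric exchangeable increments. Our increments are not exchangeable, because the common structure must appear early in the list. Step 3 adapts the optional stopping approach of Denisov, Sakhanenko and Wachtel [16] to the uniform estimate needed here.

**Step 1: a random subject.** Put
$$M=\lceil\ell^5\rceil,\qquad N_0=\lceil M\ell\rceil+2,\qquad N=\lceil\ell^K\rceil,\qquad p=\lfloor n/4\rfloor .$$
The constant $K\ge7$ is chosen in Step 4. The constants appearing before that choice do not depend on $K$, although $n_0$ does. Define
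$$\alpha_j=\min\{1/2,\ n^{-1}e^{(j-2)/M}\}\quad(2\le j\le N),$$
and let $\alpha_j=0$ for $j=1$ and for $N<j\le p$. Then $\alpha_j=1/2$ for $N_0\le j\le N$.

Let $(s_j)_{j\le N}$ be a uniformly random orthonormal frame in the first $2N$ coordinates of $\mathbb R^m$. Let $(\xi_j)_{j\le p}$ be an independent one in the remaining coordinates. Set
$$u_j=\sqrt{\alpha_j}\,s_j+\sqrt{1-\alpha_j}\,\xi_j\qquad(j\le p),$$
where the first term is absent for $j>N$. These vectors are orthonormal. Construct $v_1,\dots,v_p\in\mathbb R^n$ independently in the same way, and complete both lists at random to $n$ orthonormal vectors.

Fix $(L,R)$, and define $Z_j=L^Tu_jv_j^TR$ and $Y_t=\sum_{j\le t}Z_j$. Let $\mathcal A(t_0,t_1)$ be the event that the convex hull of $\{Y_t:t_0\le t\le t_1\}$ does not contain zero.

By Lemma 1, we may replace the four frames by independent Gaussian vectors when bounding expectations of nonnegative functions of the $Z_j$. This costs a constant factor. Steps 2–4 take place in the Gaussian model.

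**Step 2: variances.** Now $Z_j=a_jb_j^T$, where all $a_j,b_j$ are independent centered Gaussian vectors. Their covariances are $(1-\alpha_j)\Sigma_0+\alpha_j\Sigma_1$ and $(1-\alpha_j)\Omega_0+\alpha_j\Omega_1$, respectively. Since $L$ and $R$ have orthonormal columns, $\Sigma_0+\Sigma_1$ and $\Omega_0+\Omega_1$ are positive definite. Also $\operatorname{tr}\Sigma_0\le C/m$ and $\operatorname{tr}\Omega_0\le C/n$.

For $\Theta\in\mathbb R^{r_L\times r_R}$, the variable $\langle\Theta,Z_j\rangle$ is symmetric and has variance
$$\sigma_j^2=(1-\alpha_j)^2q_0+\alpha_j(1-\alpha_j)q_1+\alpha_j^2q_2 .$$
Here $q_0,q_1,q_2$ are nonnegative quadratic forms in $\Theta$ whose sum is positive definite. Thus $B_t=(\sum_{j\le t}\sigma_j^2)^{1/2}$ is a Euclidean norm of $\Theta$ for $t\ge2$. Note that $\sigma_j^2$ lies within a factor four of $q_0+\alpha_jq_1+\alpha_j^2q_2$. For every $\Theta$,
$$\sigma_t\le C(B_2+M^{-1/2}B_t),\qquad B_p\le n^2B_2, \tag{A.1}$$
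$$B_p^2\ge cnB_2^2,\qquad B_N^2\ge c(N/N_0)B_{2N_0}^2. \tag{A.2}$$

For the first inequality, $\sigma_t\le CB_2$ when $t\le M+2$ or $t>N$. For the other $t$, the preceding $M$ values of $\alpha_j$ are at least $\alpha_t/e$, so $B_t^2\ge cM\sigma_t^2$. The second follows from $\sigma_j^2\le4n^2\sigma_2^2$. The third follows from
$$B_2^2\le2q_0+q_1/n+q_2/n^2,\qquad B_p^2\ge(p-N)q_0+(q_1+q_2)/4 .$$
The fourth holds because $\sigma_j^2\le4\sigma_N^2$ for all $j$, and $\sigma_j=\sigma_N$ for $N_0\le j\le N$.

For large $n$, (A.1) gives $B_t\le CB_{t-1}$ for $t\ge3$. Hence
$$\sum_{t=3}^p\Big(\frac{B_t}{B_{t-1}}-1\Big)\le C\log\frac{B_p}{B_2}\le C\ell. \tag{A.3}$$

**Step 3: one direction.** Let $\eta=c_0/\ell$ for a small constant $c_0$. We claim that, for $\Theta\ne0$ and $2\le t_0<t_1\le p$,
$$\mathbb P\big(\langle\Theta,Y_t\rangle\ge-\eta B_t\ \text{ for all }t_0\le t\le t_1\big)\le C\ell\,\frac{B_{t_0}}{B_{t_1}}+\frac1n. \tag{A.4}$$

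Replace each increment $\langle\Theta,Z_j\rangle$ by zero when its absolute value exceeds $C_1\ell\sigma_j$. By (F1), for a suitable $C_1$ this changes the path with probability at most $1/n$. Let $y_t$ be the new partial sums. The new increments are independent and symmetric, with variances in $[\sigma_j^2/2,\sigma_j^2]$ and fourth moments at most $C\sigma_j^4$. By Hölder's inequality,
$$\mathbb E(y_t)_+\ge\frac{(\mathbb Ey_t^2)^{3/2}}{2(\mathbb Ey_t^4)^{1/2}}\ge c_1B_t .$$

Let $\tau$ be the first $t\ge t_0$ with $y_t<-\eta B_t$, and let $\tau=\infty$ if there is none. Put $\pi_t=\mathbb P(\tau>t)$. Both $(y_t)_+$ and the indicator of $\{\tau>t\}$ are non-decreasing in the increments. For $t\ge t_0$, (F2) and optional stopping give
$$(c_1-\eta)B_t\pi_t\le\mathbb E[y_t;\tau>t]=\mathbb E[-y_\tau;\tau\le t].$$
The event $\tau=t_0$ contributes at most $B_{t_0}$ to the right side. On $\{t_0<\tau\le t\}$, (A.1) and $\ell M^{-1/2}=o(\eta)$ give
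$$-y_\tau\le\eta B_{\tau-1}+C_1\ell\sigma_\tau\le2\eta B_\tau+C\ell B_2 .$$

Let $\Phi=\max_{t_0\le t\le t_1}B_t\pi_t$. For $t_0\le t\le t_1$, (A.3) gives
$$\mathbb EB_{\min(\tau,t)}=B_{t_0}+\sum_{j=t_0+1}^t(B_j-B_{j-1})\pi_{j-1}\le B_{t_0}+C\ell\,\Phi .$$
Combining the last three displays yields $(c_1-\eta)\Phi\le C\ell B_{t_0}+Cc_0\Phi$. For small $c_0$ we obtain $\Phi\le C\ell B_{t_0}$, which proves (A.4).

**Step 4: all directions.** Apply (F1) to an orthonormal basis for each norm $B_t$. With probability at least $1-1/n$,
$$|\langle\Theta,Y_t\rangle|\le C_2\ell B_t(\Theta)\quad\text{for all }\Theta\text{ and }2\le t\le p. \tag{A.5}$$

Put $\kappa=\eta/(2C_2\ell)$. On the sphere $\{B_2=1\}$, each $q_h$ is at most $4n^2$. Divide this sphere into at most $C\ell^3$ classes according to the three integers $k_h=\lfloor\log_2\max(q_h,1/n)\rfloor$. Each class lies in the ball of radius $\sqrt6$ for the Euclidean norm $(\sum_h2^{-k_h}q_h)^{1/2}$. It therefore contains a $\kappa$-net for that norm with at most $(C/\kappa)^{r_Lr_R}$ points.

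If $\Theta'$ is a net point within distance $\kappa$ of $\Theta$ in its class, then
$$q_h(\Theta-\Theta')\le\kappa^2\big(q_h(\Theta')+1/n\big).$$
Each $B_t^2$ is a nonnegative combination of the $q_h$ with coefficients summing to at most $n$. Since $B_t(\Theta')\ge1$ for $t\ge2$, we get $B_t(\Theta-\Theta')\le\sqrt2\kappa B_t(\Theta')$.

On $\mathcal A(t_0,t_1)$, some $\Theta$ on the sphere has $\langle\Theta,Y_t\rangle>0$ for all $t_0\le t\le t_1$. If (A.5) also holds, its net point satisfies the event in (A.4). A union bound gives
$$\mathbb P(\mathcal A(t_0,t_1))\le\ell^{C_3}\Big(\sup_{\Theta\ne0}\frac{B_{t_0}}{B_{t_1}}+\frac1n\Big).$$

Now choose $K=2C_3+8$. By (A.2) and $N_0\le C\ell^6$,
$$\mathbb P(\mathcal A(2N_0,N))=o(1),\qquad\mathbb P(\mathcal A(2,p))\le C\ell^{C_3}n^{-1/2}.$$
By (F1), the $L^\ell$ norm of $\|Z_1\|_F^2=\|a_1\|^2\|b_1\|^2$ is at most $C\ell^2/(mn)$. Apply Hölder's inequality with exponent $\ell$, and return to orthonormal frames by Lemma 1. For large $n$, uniformly in $(L,R)$,
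$$\mathbb P(\mathcal A(2N_0,N))\le\frac12,\qquad\mathbb E\big[\|Z_1\|_F^2;\mathcal A(2,p)\big]\le\gamma:=\frac{C\ell^{C_3+2}}{mn^{3/2}}. \tag{A.6}$$

**Step 5: the singular values.** For $d\in\mathcal D$, let $X=\sum_jd_ju_jv_j^T$, and let $X^\circ$ be its upper left $2N\times2N$ block. Then $\|X^\circ\|_F^2=\sum_{j\le N}\alpha_j^2d_j^2$ whenever $d$ is supported on the first $N$ indices. If a convex combination $\sum_t\lambda_tY_t$ vanishes, the vector $d\in\mathcal D$ proportional to $\sum_t\lambda_t\mathbf 1_t$ gives $L^TXR=0$. Choose $d$ as follows.

- If $\mathcal A(2N_0,N)$ fails, use a vanishing combination with $2N_0\le t\le N$. Then $d$ is constant on the first $2N_0$ indices. At least half of its squared norm lies where $\alpha_j=1/2$, so $\|X^\circ\|_F^2\ge1/8$.
- Otherwise, if $\mathcal A(2,p)$ fails, use any vanishing combination.
- Otherwise take $d=\mathbf 1_1$, so that $L^TXR=Z_1$.

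By (A.6), the function
$$\psi(L,R;U,V)=\max_{d\in\mathcal D}\Big\{\|X^\circ\|_F^2-\frac{\|L^TXR\|_F^2}{32\gamma}\Big\}$$
has expectation at least $1/16-1/32=1/32$ for every $(L,R)$. It is jointly continuous on a compact set. By the uniform law of large numbers, some finite sample $(U_i,V_i)_{i\le I}$ has average $\psi$ at least $1/64$ for all $(L,R)$ simultaneously. This sample, with unit norms, is the required profile.

Given $(L,R)$, take the maximizing $d_i$. Then
$$1\ge\frac1I\sum_i\|X_i^\circ\|_F^2\ge\frac1{64}+\frac{f(L,R)}{32\gamma}.$$
Thus $f(L,R)\le32\gamma$. One of the $4N^2$ entries of the block has mean square at least $1/(256N^2)$, so $\mu\ge1/(256N^2)$. This proves (5). ∎

### Proof of Theorem 1: upper bound

Every $d\in\mathcal D$ equals $\sum_t\lambda_t\mathbf 1_t$ with $\lambda_t\ge0$, and the triangle inequality gives $\sum_t\lambda_t\sqrt t\ge1$. Hence $|\langle z,d\rangle|\ge\phi(z)$, and the objective of Algorithm 1 is a lower bound for $f$.

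The maximum of this objective is at least its mean over independent uniform unit vectors. By homogeneity, that mean is $\mathbb E\phi(g\circ h)^2/(mn)$, where $g$ and $h$ are independent standard Gaussian vectors in $\mathbb R^n$.

Let $A$ be the event that $|g_1|\ge1$, that all partial sums of $g\circ h$ are nonnegative, and that $\sum_{j\le t}|g_j|\ge t/2$ for all $C\ell\le t\le n$. Apply (F3) to the terms with $j\ge2$, and a Chernoff bound to the last condition. This gives $\mathbb P(A)\ge cn^{-1/2}$. On $A$,
$$\sum_{j\le t}|g_j|/\sqrt j\ge c\sqrt{t/\ell}\quad\text{for all }t\le n .$$

Put $s_j=\operatorname{sign}(g_j)/(\ell\sqrt j)$, so that $\|s\|^2\le2/\ell$. On $A$, the pair $(g,h+s)$ lies in the set $A'=\{(g,h):\phi(g\circ h)\ge c\ell^{-3/2}\}$. A Gaussian change of measure, conditional on $g$, and Hölder's inequality give
$$\mathbb P(A)\le\mathbb E\big[e^{\langle s,h\rangle-\|s\|^2/2};A'\big]\le e\,\mathbb P(A')^{1-1/\ell}.$$
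Hence $\mathbb P(A')\ge cn^{-1/2}$, and Algorithm 1 has $f\ge c/(mn^{3/2}\ell^3)$. Since $\mu\le1$, the bound follows. ∎

### Proof of Theorem 2

The upper bound responds to a prior on the singular values by drawing an independent sample from it. This device is familiar from the theory of stable lotteries [17]. The following lemma controls the cancellation that it causes here.

**Lemma 2.** *Let $(z,d)$ be a finitely supported random pair with $\|z\|_1\le1$ and $d\in\mathcal D$. Let $z'$ be a copy of $z$ independent of $(z,d)$, and put $\beta=\mathbb E\langle z',d\rangle^2$. Then*
$$\big(\mathbb E\langle z,d\rangle^2\big)^2\le C\beta\log n .$$

*Proof.* If a function $y$ of $d$ takes values in a $k$-dimensional subspace, then
$$\mathbb E|\langle z,y\rangle|\le\big(k\,\mathbb E\langle z',y\rangle^2\big)^{1/2}. \tag{A.7}$$
Indeed, let $\Gamma=\mathbb Eyy^T$, with pseudoinverse $\Gamma^+$. Then $\langle z,y\rangle^2\le(z^T\Gamma z)(y^T\Gamma^+y)$, and (A.7) follows from the Cauchy–Schwarz inequality.

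We next show that
$$\mathbb E|\langle z,d\rangle|\le5\beta^{1/4}. \tag{A.8}$$
The case $\beta=0$ follows from (A.7). Otherwise let $s=\lceil\beta^{-1/2}\rceil\le2\beta^{-1/2}$, and give index $j$ the mass $\lambda_j=\mathbb E|z_j|$. The total mass is at most one.

Split the indices greater than $s$, if any, into consecutive intervals, closing an interval as soon as its mass exceeds $1/s$. There are at most $s$ intervals. Each has mass at most $1/s$ after its last point is removed. Define $y$ by keeping the first $s$ entries of $d$ and replacing every other entry by the last entry of its interval. Then $y$ lies in a fixed subspace of dimension at most $2s$.

The oscillations of $d$ over the intervals sum to at most $s^{-1/2}$. Hence $\|d-y\|_\infty\le s^{-1/2}$, and
$$\mathbb E\langle z',d-y\rangle^2\le\mathbb E\sum_j\lambda_j(d_j-y_j)^2\le s^{-2}.$$
By (A.7), $\mathbb E|\langle z,d\rangle|\le s^{-1/2}+\sqrt{2s}\,(\sqrt\beta+1/s)$, which gives (A.8).

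Finally, let $J=\lceil\log_2n\rceil$. For $1\le k\le J$, let $A_k$ be the event $2^{-k}<\langle z,d\rangle^2\le2^{1-k}$, and let $A_0$ be the remaining event. Let $p_k=\mathbb P(A_k)$. When $p_k>0$, let $\beta_k$ be the value of $\beta$ for the law of $(z,d)$ conditioned on $A_k$. Then $\sum_kp_k^2\beta_k\le\beta$.

For $k\ge1$, (A.8) gives $\mathbb E[\langle z,d\rangle^2\mid A_k]\le50\sqrt{\beta_k}$. On $A_0$ we have $|\langle z,d\rangle|\le n^{-1/2}$, so (A.7) in dimension $n$ gives the same bound. Therefore
$$\mathbb E\langle z,d\rangle^2\le50\sum_kp_k\sqrt{\beta_k}\le50\sqrt{(J+1)\beta}. \qquad ∎$$

**Upper bound.** Fix a profile and put $\Lambda=C\sqrt{mn\ell}$. Consider the game in which one player chooses unit vectors $(x,y)$, the other chooses $(d_i)\in\mathcal D^I$, and the payoff is $\Lambda f(x,y)-\mu_1$. The payoff is continuous and the strategy sets are compact. By the minimax theorem, it suffices to obtain a nonnegative expected payoff against every finitely supported prior on $(d_i)$.

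Let $(x^*,y^*)$ be optimal for the random $(d_i)$, and put $z_i=U_i^Tx^*\circ V_i^Ty^*$. Then $\|z_i\|_1\le1$ and $\mu_1=\sum_iw_i\langle z_i,d_i\rangle^2$. By Lemma 2 and Jensen's inequality, an independent copy of $(x^*,y^*)$ achieves
$$\mathbb Ef\ge\frac c\ell\sum_iw_i\big(\mathbb E\langle z_i,d_i\rangle^2\big)^2\ge\frac c\ell(\mathbb E\mu_1)^2 .$$
Independent uniform unit vectors achieve $\mathbb Ef=1/(mn)$. An equal mixture of the two strategies achieves at least the geometric mean of these bounds, which is at least $\mathbb E\mu_1/\Lambda$. The result follows from $\mu\le r_Lr_R\mu_1$.

**Lower bound.** Put
$$T=\lfloor n/3\rfloor,\quad b=\lfloor m/(3T)\rfloor,\quad H=\sum_{t\le T}\frac1t,\quad J=\lceil\sqrt{bH}\rceil,\quad G=JT .$$
Take disjoint row sets $\mathcal R_1,\mathcal R_2,\mathcal R_3$ of size $bT$ and disjoint column sets $\mathcal C_1,\mathcal C_2,\mathcal C_3$ of size $T$. The block $\mathcal R_1\times\mathcal C_1$ consists of $b$ squares, each a union of $T$ cyclic diagonals. Select $J$ diagonals, at most $\lceil J/b\rceil$ from each square. Together they contain $G$ cells.

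A subject is generated by the following independent uniform choices.

- Choose one of the $J$ diagonals and an ordering of its cells. Write the cells as $x_ty_t^T$, $t\le T$, where $x_t$ and $y_t$ are coordinate vectors.
- Choose distinct coordinate vectors $\xi_1,\dots,\xi_T$ from $\mathcal R_2$ and $\zeta_1,\dots,\zeta_T$ from $\mathcal C_2$. Give each a random sign.
- Choose coordinate vectors $u_1$ from $\mathcal R_3$ and $v_1$ from $\mathcal C_3$, again with random signs.

For $t\le T$, set
$$u_{2t}=\frac{x_t+\xi_t}{\sqrt2},\quad v_{2t}=\frac{y_t+\zeta_t}{\sqrt2},\quad u_{2t+1}=\frac{x_t-\xi_t}{\sqrt2},\quad v_{2t+1}=\frac{\zeta_t-y_t}{\sqrt2},$$
and complete the two orthonormal lists arbitrarily. The profile contains one subject of unit norm for each outcome. Direct multiplication gives
$$Q_t:=\sum_{j\le2t}u_jv_j^T=u_1v_1^T+\sum_{k<t}(x_k\zeta_k^T+\xi_ky_k^T)+\tfrac12(x_t+\xi_t)(y_t+\zeta_t)^T. \tag{A.9}$$

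A scenario specifies one of the $G$ cells. A subject that lists this cell in position $t$ has matrix $Q_t/\sqrt{2t}$. Every other subject has matrix $u_1v_1^T$. For each $t$, a fraction $1/G$ of the subjects list the specified cell in position $t$, and the entry of $Q_t$ in that cell is $1/2$. Hence $\mu\ge H/(8G)$ in every scenario.

Fix unit vectors $x,y$ and expand $x^TQ_ty$ by (A.9). The random signs make the terms orthogonal when we average over subjects. Apart from numerical coefficients of at most one, their mean squares are bounded as follows.

- Each of $u_1v_1^T$, $\xi_ky_k^T$ and $\xi_t\zeta_t^T$ contributes at most $1/(bT^2)$.
- Each $x_k\zeta_k^T$ contributes at most $\lceil J/b\rceil/(GT)\le1/(bT^2)+1/(GT)$.
- The term $x_ty_t^T$ contributes at most $1/G$.

Thus the mean of $(x^TQ_ty)^2$ is at most $4t/(bT^2)+2/G$. The average of $f(x,y)$ over the scenarios is therefore at most
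$$\frac1{bT^2}+\frac1G\sum_{t\le T}\frac1{2t}\Big(\frac{4t}{bT^2}+\frac2G\Big)\le\frac3{bT^2}+\frac H{G^2}\le\frac4{bT^2}.$$
For general ranks, this bound is multiplied by $r_Lr_R$. Every randomized estimator thus has $\mathbb Ef\le4r_Lr_R/(bT^2)$ in some scenario. Since $G\le2T\sqrt{bH}$, its ratio is at least
$$\frac{T\sqrt{bH}}{64r_Lr_R}\ge c\sqrt{mn\ell}. \qquad ∎$$

### Proof of Theorem 3

The lower bounds were proved in Section 5.1. For a real or complex vector $x$, put $W(x)=\sum_{i,j}w_id_{ij}^2|u_{ij}^Tx|^2$. Let $x^*$ be a real unit vector with $W(x^*)=\mu_1$. Write $a_{ij}=|u_{ij}^Tx|$ and $b_{ij}=|u_{ij}^Tx^*|\le1$.

**(i)** The choice of signs in Algorithm 3 follows Bang's solution of the plank problem [18]. Let $\mathcal Y$ be the set of sums $\sum_{i,j}\pm w_iu_{ij}/j$. Each has length at most $\pi/\sqrt6$. Put
$$F(x)=\max_{y\in\mathcal Y}\langle y,x\rangle=\sum_{i,j}\frac{w_i}j|u_{ij}^Tx| .$$
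Exchanging the maximizations over $x$ and $y$ shows that $x=x(g)$ maximizes $F(x)-\|x-g\|^2/2$. Hence $F(x+h)+F(x-h)-2F(x)\le\|h\|^2$ for every $h$. With $h=\varepsilon x^*$, this reads
$$\sum_{i,j}\frac{w_i}j(\varepsilon b_{ij}-a_{ij})_+\le\frac{\varepsilon^2}2 .$$
Since $d_{ij}^2b_{ij}^2\le b_{ij}/j$, the terms with $a_{ij}<\varepsilon b_{ij}/2$ contribute at most $\varepsilon$ to $W(x^*)$. The other terms contribute at most $4W(x)/\varepsilon^2$. Taking $\varepsilon=\mu/2$ gives $W(x(g))\ge\mu^3/32$ for every $g$.

We now show that the last step of the algorithm is possible. The vector $y(g)=x(g)-g$ maximizes $\langle y,g\rangle+\|y\|^2/2$ over $\mathcal Y$. Adding the optimality inequalities at $g$ and $g'$ gives $\langle y(g)-y(g'),g-g'\rangle\ge0$. Therefore
$$\langle x(g)-x(g'),g-g'\rangle\ge\|g-g'\|^2 .$$
If $g-g'$ lies in the range of $\Pi_{it}$, it follows that $\|\Pi_{it}x(g)-\Pi_{it}x(g')\|\ge\|g-g'\|$.

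Draw $g\sim N(0,I_m/m)$ and condition on its component orthogonal to that range. The values of $\Pi_{it}g$ for which $\|\Pi_{it}x(g)\|\le\rho$ lie in a $t$-dimensional ball of radius $2\rho$. For $\rho^2=t/(100em)$, this ball has probability at most
$$\Big(\frac m{2\pi}\Big)^{t/2}\Big(\frac{2\pi e}t\Big)^{t/2}(2\rho)^t=5^{-t}.$$
Each subject is therefore covered with probability at least $3/4$. Also $\mathbb P(\|g\|>2)\le1/4$. By averaging, some $g$ with $\|g\|\le2$ covers total weight at least $1/2$.

For a covered subject, summation by parts gives $\sum_jd_{ij}^2a_{ij}^2\ge1/(100em)$. Since $\|x(g)\|\le4$, the output satisfies
$$f\ge c\max(\mu^3,1/m)\ge c\mu m^{-2/3}.$$

**(ii)** We use a logarithmic potential, as in Ortega-Moreno's proof [19] of Ball's complex plank theorem. Let $x\in\mathbb C^m$ maximize
$$\sum_{i,j}\frac{w_i}j\log|u_{ij}^Tx|-\frac{\|x\|^2}2 .$$
A maximizer exists and has all $a_{ij}>0$. Optimality under rescaling gives $\|x\|^2=\sum_{j\le n}1/j\le C\ell$. Compare $x$ with $x+\omega h$ and average over $|\omega|=1$. Jensen's formula gives
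$$\sum_{i,j}\frac{w_i}j\log_+\frac{|u_{ij}^Th|}{a_{ij}}\le\frac{\|h\|^2}2. \tag{A.10}$$

Take $h=\varepsilon x^*$. The terms with $a_{ij}<\varepsilon b_{ij}/2$ have $\sum w_i/j\le\varepsilon^2$. Hence $\mu_1\le\varepsilon^2+4W(x)/\varepsilon^2$, and $\varepsilon^2=\mu_1/2$ gives $W(x)\ge\mu_1^2/16$.

Next let $g$ be standard Gaussian in $\mathbb R^m$, and put $\kappa=\mathbb E\log_+|g_1|>0$. Average (A.10) over $h=\sqrt{\kappa/m}\,g$. The terms with $a_{ij}^2<\kappa/m$ then have $\sum w_i/j\le1/2$. Since $d_{ij}^2\le1/j$, this gives $W(x)\ge\kappa/(2m)$.

Choose $L$ whose range contains the real and imaginary parts of $x$. Then
$$f(L)\ge\frac{W(x)}{\|x\|^2}\ge\frac{c\mu_1}{\sqrt m\,\ell}.$$

**(iii)** As in Theorem 2, fix a finitely supported prior and let $x^*$ be optimal for the random singular values. For subject $i$, draw $t$ with conditional probability $t(d_{it}^2-d_{i,t+1}^2)$, where $d_{i,n+1}=0$. Put $\rho_i=\|\Pi_{it}x^*\|^2/t$. Then $\sum_iw_i\mathbb E\rho_i=\mathbb E\mu_1$.

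Let $(x',t',\rho_i')$ be an independent copy of $(x^*,t,\rho_i)$. When $t'\le t$,
$$\|\Pi_{it}x'\|^2/t\ge\rho_i'/t\ge\rho_i\rho_i'.$$
By symmetry and Jensen's inequality, $\mathbb Ef(x')\ge(\mathbb E\mu_1)^2/2$. A uniform unit vector achieves $1/m$. Mixing these two strategies and applying the minimax theorem gives the ratio $C\sqrt m$. ∎

### Proof of Proposition 1

Let $q=\lceil2/\varepsilon\rceil$, $k=2q^q$ and $m=n=qk$. Divide the coordinates into $q$ blocks of size $k$. There are $k$ subjects, each of unit norm and with $u_{ij}=v_{ij}$. For $h=1,\dots,q$ in turn, subject $i$ lists $q^h$ cyclically consecutive coordinate vectors of block $h$, starting at position $i$. The remaining coordinate vectors follow in any order.

In scenario $s\in\{1,\dots,q\}$, every subject has $d=\mathbf 1_{t_s}/\sqrt{t_s}$, where $t_s=q+\dots+q^s\le k$. The mean of $X_iX_i^T$ is then diagonal. It spreads mass $q^h/t_s$ evenly over block $h$ for $h\le s$, and vanishes elsewhere.

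APVD discards nothing in its first step and selects block $s$ on each side. It achieves $f=q^s/t_s\ge1-1/q\ge1-\varepsilon$.

Averaged over the scenarios, the mass of block $h$ is at most $q^{-1}\sum_{s\ge h}q^{h-s}\le2/q$. The averaged matrix thus has spectral norm at most $2/(qk)$. For any fixed bases, the average of $f(L,R)\le f(L)$ is at most $2/q\le\varepsilon$. Every randomized vector-based estimator therefore has $\mathbb Ef\le\varepsilon$ in some scenario. ∎
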